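\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}_\varepsilon}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Hto}{\stackrel{H}{\longrightarrow}}
\DeclareMathOperator{\dv}{div}

\title[Control in Coefficients Without Compactness]
{Optimal $L^2$-Control in Coefficients\\ Without Compactness of the Controls.\\
Approximation in Perforated Domains and Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

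\begin{document}

\begin{abstract}
We consider a Dirichlet optimal control problem whose control is the possibly unbounded coefficient matrix of a linear elliptic equation, so that the state need not be unique. Horsin, Kogut and Wilk approximated it by problems in perforated domains with fictitious boundary controls. They assumed that the class of controls is strongly compact and that the majorant of the skew-symmetric parts has a special structure. We remove both assumptions. The class may be any set of uniformly coercive matrices dominated by a fixed integrable weight; this covers bounded symmetric parts together with skew-symmetric parts having an $L^2$-majorant. With truncated coefficients, sufficiently fine holes and a penalty of $W^{-1,1}$-type, the regularized problems converge variationally to the problem posed on the $H$-closure of the class, with all weak solutions of finite energy as states. For classes given by pointwise constraints we prove that this limit is the exact relaxation of the original problem. We compute it explicitly when the symmetric part is the identity and the skew-symmetric part obeys a pointwise bound in operator norm.
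\end{abstract}

\maketitle

The subject of this paper is the optimal control problem (OCP)
\begin{equation}\label{0.1}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx\\[1.5ex]
\text{subject to}\quad -\dv(A\nabla y)=f\ \text{ in }\Omega,\quad y\in H^1_0(\Omega),\quad A\in\fA.
\end{array}
\right.
\end{equation}
Here $f\in H^{-1}(\Omega)$, $y_d\in L^2(\Omega)$, and $\fA$ is a class of matrices $A=A^{sym}+A^{skew}$. When $A^{skew}$ is only square integrable, the state equation may have many weak solutions, and some of them violate the energy equality \cite{Zh,Su}. Such non-variational solutions can be optimal, and an approximation of the coefficients by bounded ones then misses the optimum \cite{HK}.

To reach them, Horsin, Kogut and Wilk \cite{HKW} cut holes in $\Omega$ and put a penalized fictitious Neumann control on their boundaries (see also \cite{DDKM}). Their main theorem \cite[Section~3]{HKW} says that \eqref{0.1} is the variational limit of the resulting problems. It rests on two assumptions. First, the majorant $A^\ast$ of the skew-symmetric parts is of the so-called $\mathfrak F$-type. Second, $\fA$ is compact in $L^2$: the symmetric parts are bounded in $BV$, and the skew-symmetric parts lie in a prescribed compact set.

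Our main concern is the second assumption. It excludes the most natural class, which is given by the pointwise bounds alone. Without it, oscillations of $A^{skew}$ create an additional symmetric part of size $|A^\ast|^2$, which is merely integrable. The usual relaxation of control problems in coefficients \cite{MT,Ra} relies on uniqueness of the state and on the energy equality, and neither is available here.

We assume only that, for some $\alpha>0$ and $w\in L^1(\Omega)$, all controls satisfy
\begin{equation}\label{0.2}
A\xi\cdot\xi\ge\alpha|\xi|^2,\qquad |A\xi|^2\le w\,A\xi\cdot\xi\qquad\text{a.e. in }\Omega,\ \forall\,\xi\in\R^N.
\end{equation}
The class of \cite{HKW} satisfies \eqref{0.2} for every $A^\ast\in L^2$, with or without its compactness constraints. Our results are as follows.

\begin{enumerate}
\item There is a sequence of perforated domains, depending only on $\Omega$, $\alpha$ and $w$, with the following property. For every class $\fA$ satisfying \eqref{0.2} and all $f$, $y_d$, the regularized problems converge variationally to problem \eqref{0.1} posed on the $H$-closure of $\fA$ (Theorems~\ref{Th main} and~\ref{Th min}). The fictitious control is one real number per hole. For compact $\fA$ the limit is \eqref{0.1} itself.
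\item If $\fA$ is stable under countable patching, then every admissible pair of the limit problem, variational or not, is a limit of admissible pairs of \eqref{0.1}, and the costs converge (Theorem~\ref{Th relax}). Hence the regularized values still tend to the infimum of \eqref{0.1}. The same holds for the class of \cite{HKW} when either compactness constraint, or both, is dropped.
\item For $A^{sym}=\Id$ and $|A^{skew}|\le a\in L^2(\Omega)$ the limit problem is explicit (Proposition~\ref{Prop expl}). In this case \eqref{0.1} may have no solution, and all optimal controls of the limit problem may have unbounded symmetric parts.
\end{enumerate}

Our regularization differs from that of \cite{HKW}. In general we use periodic holes and truncate the coefficients, because $w$ may be unbounded on every ball. The admissible period is found by compactness and is not explicit. Holes that cover the singularities, as in \cite{HKW}, are treated as well and need no truncation. In both cases the fictitious control is measured in a norm of $W^{-1,1}$-type. Section~\ref{Sec 6} explains this choice. It also shows that matrices of the $\mathfrak F$-type are necessarily bounded, so that the theorem of \cite{HKW} is a special case of ours.

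Compactness results for equations with unbounded coefficients are known in several settings. Carbone and Sbordone \cite{CS} treated equi-integrable symmetric coefficients. Briane and Casado-D\'{\i}az \cite{BC1} treated coefficients that are close in $L^1$ to bounded ones, and our definition of $H$-convergence uses a similar comparison. In \cite{BC2} they treated non-symmetric coefficients, under more than $L^1$-integrability when $N\ge3$. Here we must follow all weak solutions of an ill-posed equation, and also recover each of them. We use Lipschitz truncation to handle residuals that are small in $W^{-1,1}$; this idea comes from the div--curl lemma of Conti, Dolzmann and M\"uller \cite{CDM}.

\section{Notation and Preliminaries}\label{Sec 1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, and $H^1_0(\Omega)$ is normed by $\|\nabla y\|_2$. We write $\chi_U$ and $|U|$ for the characteristic function and the measure of a set $U$, and $|A|$ for the operator norm of a matrix. For a distribution $g$ we put
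\[
\|g\|_\ast=\sup\big\{\langle g,\varphi\rangle\ :\ \varphi\in C_0^\infty(\Omega),\ \|\nabla\varphi\|_\infty\le1\big\}.
\]
Thus $\|\dv G\|_\ast\le\|G\|_1$ and $\|g\|_\ast\le|\Omega|^{1/2}\|g\|_{H^{-1}(\Omega)}$.

We fix $\alpha>0$ and $w\in L^1(\Omega)$ with $w\ge\alpha$, and denote by $\fM=\fM(\alpha,w)$ the set of measurable matrices satisfying \eqref{0.2}. The second inequality in \eqref{0.2} means that $A^{-1}\xi\cdot\xi\ge|\xi|^2/w$. Hence $\fM$ is invariant under transposition. Also, $\alpha\Id\in\fM$, and $|A|\le w$ for $A\in\fM$. We set
\[
E(A,y;U)=\int_U A\nabla y\cdot\nabla y\,dx,\qquad E(A,y)=E(A,y;\Omega).
\]
The integrand involves only $A^{sym}$, and $E^{1/2}$ satisfies the triangle inequality in $y$. By \eqref{0.2},
\begin{equation}\label{1.1}
\int_U|A\nabla y|\,dx\le\Big(\int_Uw\,dx\Big)^{1/2}E(A,y;U)^{1/2}.
\end{equation}
In particular, a bound on the energies makes the fluxes equi-integrable.

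A measurable set $U\subset\Omega$ is called \emph{tame} if $w\in L^\infty(U)$. For such $U$ we put
\[
A^U=\chi_UA+\chi_{\Omega\setminus U}\,\alpha\Id .
\]
If $A\in\fM$, then $A^U\in\fM\cap\fM(\alpha,M)$ with a constant $M$ depending only on $U$.

Let $M$ be a constant. A sequence $B_n\in\fM(\alpha,M)$ $H$-converges to $B$ in the classical sense if, for each $g\in H^{-1}(\Omega)$, the solutions $u_n\in H^1_0(\Omega)$ of $-\dv(B_n\nabla u_n)=g$ and their fluxes converge weakly, in $H^1_0$ and $L^2$ respectively, to those associated with $B$. We use the following known facts.
\begin{enumerate}
\item[(F1)] The set $\fM(\alpha,M)$ is compact and metrizable for this convergence, and transposition is continuous \cite{MT,Ta}.
\item[(F2)] Let $B_n$ $H$-converge to $B$ and let $\omega\subset\Omega$ be open. If $z_n\wto z$ in $H^1(\omega)$ and $\dv(B_n\nabla z_n)$ does not depend on $n$ in $\omega$, then $B_n\nabla z_n\wto B\nabla z$ in $L^2(\omega)^N$ \cite{MT,Ta}.
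\item[(F3)] There are $p>2$ and $C$, depending on $\Omega,\alpha,M$, such that $\|\nabla u\|_p\le C\|F\|_p$ whenever $B\in\fM(\alpha,M)$, $u\in H^1_0(\Omega)$ and $\dv(B\nabla u)=\dv F$ \cite{Me,Gr}.
\item[(F4)] For $u\in H^1(\Omega)$ and $\lambda>0$ there is a Lipschitz function $u^\lambda$ such that $\|\nabla u^\lambda\|_\infty\le C\lambda$ and
\[
\lambda^2|\{u\ne u^\lambda\}|+\|\nabla(u-u^\lambda)\|_2^2\le C\int_{\{|\nabla u|>\lambda\}}|\nabla u|^2\,dx,
\]
where $C=C(\Omega)$ \cite[Proposition~A.1]{FJM}.
\end{enumerate}

If $B_n$ $H$-converges to $B$ and $u\in H^1_0(\Omega)$, we call \emph{correctors of $u$} the solutions $u_n\in H^1_0(\Omega)$ of $\dv(B_n\nabla u_n)=\dv(B\nabla u)$. They converge weakly to $u$. The next two lemmas are standard; we prove them in the form needed below.

\begin{lemma}\label{Lem corr}
Let $B_n$ and $C_n$ $H$-converge in $\fM(\alpha,M)$ to $B$ and $C$, and let $u_n$ be the correctors of $u$ for $B_n$.
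\begin{enumerate}
\item[(i)] The functions $|\nabla u_n|^2$ are equi-integrable.
\item[(ii)] If $z_n\wto z$ in $H^1_0(\Omega)$, then $B_n\nabla u_n\cdot\nabla z_n\wto B\nabla u\cdot\nabla z$ in $L^1(\Omega)$.
\item[(iii)] If $B_n-C_n\to0$ in measure on a measurable set $G$, then $B=C$ a.e. in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), split $B\nabla u$ into a bounded field and a field that is small in $L^2$. Apply (F3) to the first and the energy estimate to the second. In (ii), the test functions $\zeta z_n$ with $\zeta\in C_0^\infty(\Omega)$ give convergence in distributions, and the products are equi-integrable by (i).

For (iii), let $z_n$ be the correctors of $z$ for $C_n^t$. Applying (ii) twice, we get
\[
(B_n-C_n)\nabla u_n\cdot\nabla z_n\wto(B-C)\nabla u\cdot\nabla z\quad\text{in }L^1(\Omega).
\]
By (i), the left-hand side tends to zero in $L^1(G)$. It remains to take $u$ and $z$ affine on a given compact subset of $\Omega$.
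\end{proof}

\begin{lemma}\label{Lem Lip}
Let $\phi_n\wto0$ in $H^1_0(\Omega)$ with $|\nabla\phi_n|^2$ equi-integrable, and let $\tau>0$. Then there is a sequence $\psi_n$, bounded in $W^{1,\infty}(\Omega)$, such that $\psi_n\to0$ uniformly and $\limsup_n\|\nabla(\phi_n-\psi_n)\|_2\le\tau$.
\end{lemma}

\begin{proof}
Choose $t_n\downarrow0$ with $|\{|\phi_n|>t_n\}|\to0$, and put $\psi_n=\max\{-t_n,\min\{\phi_n^\lambda,t_n\}\}$. Then $\psi_n=\phi_n^\lambda$ outside $\{\phi_n\ne\phi_n^\lambda\}\cup\{|\phi_n|>t_n\}$. By (F4),
\[
\|\nabla(\phi_n-\psi_n)\|_2^2\le C\int_{\{|\nabla\phi_n|>\lambda\}}|\nabla\phi_n|^2\,dx+C\lambda^2|\{|\phi_n|>t_n\}|.
\]
It suffices to fix $\lambda$ large enough.
\end{proof}

\section{Setting of the Optimal Control Problem and of Its Extension}\label{Sec 2}

From now on $\fA$ is an arbitrary nonempty subset of $\fM$.

\begin{definition}
Let $A\in\fM$ and $g\in H^{-1}(\Omega)$. A \emph{solution for $(A,g)$} is a function $y\in H^1_0(\Omega)$ such that $E(A,y)<\infty$ and $-\dv(A\nabla y)=g$ in the sense of distributions. The set of admissible pairs for \eqref{0.1} is
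\[
\Xi=\{(A,y)\ :\ A\in\fA,\ y\text{ is a solution for }(A,f)\}.
\]
\end{definition}

\begin{remark}\label{Rem class}
The class of \cite{HKW} is defined by the pointwise constraints
\begin{equation}\label{2.1}
\alpha\Id\le A^{sym}\le\beta\Id,\qquad|a^{skew}_{ij}|\le|a^\ast_{ij}|\quad\text{a.e. in }\Omega,
\end{equation}
where $A^\ast\in L^2$ is skew-symmetric, and by the compactness constraints
\begin{equation}\label{2.2}
TV(a_{ij}^{sym})\le c,\qquad A^{skew}\in\mathcal Q,
\end{equation}
where $\mathcal Q\ni0$ is a convex compact subset of $L^2$. Conditions \eqref{2.1} alone imply \eqref{0.2} with $w=2\beta+2\alpha^{-1}\sum_{i,j}|a^\ast_{ij}|^2$. Under \eqref{2.1} every $y\in H_0^1(\Omega)$ has finite energy, so our solutions are exactly the weak solutions of \cite{HK,HKW}.
\end{remark}

The next lemma is a variant of Zhikov's construction of approximation solutions \cite{Zh}. It shows in particular that $\Xi\ne\emptyset$.

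\begin{lemma}\label{Lem solv}
Let $A\in\fM$, and let $F$ and $r$ be vector fields with $F,\sqrt w\,r\in L^2(\Omega)^N$. Then there is $z\in H^1_0(\Omega)$ such that
\[
\dv(A\nabla z)=\dv(F+Ar),\qquad E(A,z)^{1/2}\le\alpha^{-1/2}\|F\|_2+\|\sqrt w\,r\|_2 .
\]
\end{lemma}

\begin{proof}
Put $A_k=A^{\{w\le k\}}$, and let $z_k\in H^1_0(\Omega)$ solve $\dv(A_k\nabla z_k)=\dv(F+A_kr)$. Since $A_k^t\in\fM$, we have
\[
|A_kr\cdot\nabla z_k|\le\sqrt w\,|r|\,(A_k\nabla z_k\cdot\nabla z_k)^{1/2}.
\]
Testing with $z_k$ gives the stated bound for $E(A_k,z_k)$. Let $z_k\wto z$ along a subsequence. On a tame set $U$ we have $A_k=A$ for large $k$. Hence $E(A,z;U)\le\liminf E(A_k,z_k)$ and $A_k\nabla z_k\wto A\nabla z$ in $L^2(U)^N$. The energy bound follows, and by \eqref{1.1} the fluxes converge weakly in $L^1(\Omega)^N$. Finally, $A_kr\to Ar$ in $L^1$, because $w|r|\in L^1(\Omega)$.
\end{proof}

\begin{definition}
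For $A_n,A\in\fM$ we write $A_n\Hto A$ if $A_n^U$ $H$-converges to $A^U$ in the classical sense for every tame set $U$.
\end{definition}

\begin{proposition}\label{Prop comp}
The set $\fM$ is compact and metrizable for this convergence. If $A_n\Hto A$, $B_n\Hto B$ and $A_n-B_n\to0$ in measure on a measurable set $G$, then $A=B$ a.e. in $G$.
\end{proposition}

\begin{proof}
Let $A_n\in\fM$ and $U_k=\{w\le k\}$. Along a diagonal subsequence, $A_n^{U_k}$ has a classical $H$-limit for every $k\in\mathbb N$. By Lemma~\ref{Lem corr}(iii), these limits have the form $A^{U_k}$ with a single measurable matrix $A$. A tame set $U$ lies in some $U_k$ up to a null set, and the same lemma identifies every cluster point of $A_n^U$ with $A^U$.

The matrix $A$ satisfies the first inequality in \eqref{0.2}. If $u_n$ are the correctors of $u$ for $A_n^U$, then Lemma~\ref{Lem corr}(ii) gives
\[
\int_U\frac{|A\nabla u|^2}{w}\,dx\le\liminf_n\int_U\frac{|A_n\nabla u_n|^2}{w}\,dx\le\lim_nE(A_n,u_n;U)=E(A,u;U).
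\]
Since $U$ and $u$ are arbitrary, $A\in\fM$. The argument also shows that the convergence is determined by the countably many sets $U_k$, so it is metrizable by (F1). The last assertion follows from Lemma~\ref{Lem corr}(iii) on $G\cap U_k$.
\end{proof}

Consequently, within $\fM$, a perturbation that tends to zero in measure does not change an $H$-limit, and convergence in measure implies $H$-convergence.

We denote by $\overline\fA$ the $H$-closure of $\fA$ in $\fM$. The \emph{extended problem} is
\begin{equation}\label{2.3}
\Big\langle\inf_{(A,y)\in\overline\Xi}I(A,y)\Big\rangle,\qquad
\overline\Xi=\{(A,y):A\in\overline\fA,\ y\text{ is a solution for }(A,f)\}.
\end{equation}
The set $\overline\Xi$ contains all solutions for each $A\in\overline\fA$. It can be larger than the closure of $\Xi$ (see Example~\ref{Ex Zh}).

\section{On the Limit Passage in the State Equation}\label{Sec 3}

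The following result does not require the states to satisfy any energy equality or inequality.

\begin{proposition}\label{Prop clos}
Let $A_n\Hto A$ in $\fM$ and $y_n\wto y$ in $H^1_0(\Omega)$. Let $D_n\subset\Omega$ be measurable sets with $|\Omega\setminus D_n|\to0$ and $\sup_nE(A_n,y_n;D_n)<\infty$. Assume that the fluxes $q_n=\chi_{D_n}A_n\nabla y_n$ satisfy
\[
-\dv q_n=g_n+v_n,\qquad g_n\to g\ \text{ in }H^{-1}(\Omega),\qquad\|v_n\|_\ast\to0.
\]
Then $q_n\wto A\nabla y$ in $L^1(\Omega)^N$, $y$ is a solution for $(A,g)$, and
\begin{equation}\label{3.1}
E(A,y)\le\liminf_nE(A_n,y_n;D_n).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to show that every subsequence has a further subsequence for which the conclusions hold. By \eqref{1.1} we may assume that $q_n\wto q$ in $L^1(\Omega)^N$, and then $-\dv q=g$. On a tame set the $q_n$ are bounded in $L^2$, so they converge weakly in $L^2$ there.

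Step~1. We claim that if $U$ is tame and $\phi_n$ is as in Lemma~\ref{Lem Lip}, then
\begin{equation}\label{3.2}
\int_Uq_n\cdot\nabla\phi_n\,dx\to0.
\end{equation}
Fix $\tau>0$ and take $\psi_n$ from that lemma. By mollification,
\[
\Big|\int_\Omega q_n\cdot\nabla\varphi\,dx-\langle g_n,\varphi\rangle\Big|\le\|v_n\|_\ast\|\nabla\varphi\|_\infty
\]
for every Lipschitz $\varphi$ with compact support in $\Omega$. We take $\varphi=\zeta\psi_n$ with $\zeta\in C_0^\infty(\Omega)$. These functions are bounded in $W^{1,\infty}$, and they tend to zero uniformly and weakly in $H^1_0(\Omega)$. Hence $\int_\Omega\zeta\,q_n\cdot\nabla\psi_n\,dx\to0$. The products $q_n\cdot\nabla\psi_n$ are equi-integrable, so they tend to zero weakly in $L^1(\Omega)$. Therefore
\[
\limsup_n\Big|\int_Uq_n\cdot\nabla\phi_n\,dx\Big|\le\tau\sup_n\|q_n\|_{L^2(U)},
\]
which proves \eqref{3.2}.

Step~2. We identify $q$. Let $U$ be tame, let $u\in H^1_0(\Omega)$, and let $u_n$ be the correctors of $u$ for $(A_n^U)^t$. We have
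\[
\int_Uq_n\cdot\nabla u_n\,dx=\int_{U\cap D_n}A_n^t\nabla u_n\cdot\nabla y_n\,dx.
\]
By \eqref{3.2} with $\phi_n=u_n-u$, the left-hand side tends to $\int_Uq\cdot\nabla u\,dx$. By Lemma~\ref{Lem corr}(ii), the right-hand side tends to $\int_UA\nabla y\cdot\nabla u\,dx$; the sets $U\setminus D_n$ are negligible by equi-integrability. Since $U$ and $u$ are arbitrary, $q=A\nabla y$.

Step~3. Now let $u_n$ be the correctors of $y$ for $A_n^U$. Expanding the inequality $E(A_n,y_n-u_n;U\cap D_n)\ge0$, we find
\[
E(A_n,y_n;D_n)\ge\int_Uq_n\cdot\nabla u_n\,dx+\int_{U\cap D_n}A_n\nabla u_n\cdot\nabla(y_n-u_n)\,dx.
\]
The first integral tends to $E(A,y;U)$ by Steps 1 and 2. The second tends to zero by Lemma~\ref{Lem corr}(ii). Letting $U$ increase to $\Omega$, we obtain \eqref{3.1}.
\end{proof}

Applying Propositions~\ref{Prop comp} and~\ref{Prop clos} to a minimizing sequence, we see that the extended problem \eqref{2.3} always has a solution.

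\section{On Approximation by OCPs in Perforated Domains}\label{Sec 4}

Let $\e$ run through a sequence in $(0,1)$ tending to zero. We fix measurable sets $Z_\e\subset\Omega$ such that
\begin{equation}\label{4.1}
\Omega\setminus Z_\e\ \text{ is tame},\qquad\int_{Z_\e}w\,dx\le\e^2,
\end{equation}
and define the truncation $\T A=A^{\Omega\setminus Z_\e}$. One can always take $Z_\e=\{w>k\}$ with $k=k(\e)$ large.

We work in Lipschitz domains $\Omega_\e=\Omega\setminus Q_\e$, where $Q_\e\subset\Omega$ is compact and $|Q_\e|\to0$. We put $\Gamma_\e=\partial\Omega_\e\setminus\partial\Omega$ and denote by $W_\e$ the space of restrictions to $\Omega_\e$ of functions in $H^1_0(\Omega)$. Our domains admit linear extension operators $P_\e:W_\e\to H^1_0(\Omega)$ with
\begin{equation}\label{4.2}
\|\nabla P_\e y\|_{L^2(\Omega)}\le C_0\|\nabla y\|_{L^2(\Omega_\e)},\qquad C_0\text{ independent of }\e.
\end{equation}
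A functional $\ell\in W_\e^\ast$, for example an element of $H^{-1/2}(\Gamma_\e)$, is also regarded as an element of $H^{-1}(\Omega)$. For $A\in\fM$, the problem
\begin{equation}\label{4.3}
z\in W_\e,\qquad\int_{\Omega_\e}(\T A)\nabla z\cdot\nabla\varphi\,dx=\langle\ell,\varphi\rangle\quad\forall\,\varphi\in W_\e
\end{equation}
has a unique solution by the Lax--Milgram lemma, and
\begin{equation}\label{4.4}
E(\T A,z;\Omega_\e)=\langle\ell,P_\e z\rangle\le C_0^2\alpha^{-1}\|\ell\|^2_{H^{-1}(\Omega)}.
\end{equation}

We first construct a perforation that is suitable for every $w$. Let $h\le4^{-N}$ and $\rho=h^{1+1/N}\le h/4$. From each open cube $Y\subset\Omega$ of the grid $h\mathbb Z^N$ remove the concentric closed ball $B$ of radius $\rho$. Call the resulting domain $\Omega^h$, so that $|\Omega\setminus\Omega^h|\le Ch$. Extension into each ball from the annulus of radii $\rho$ and $2\rho$ gives operators $P^h$ satisfying \eqref{4.2}, with $C_0=C_0(N)$ by scaling. Let $V^h$ be the space of functions on the boundaries of the holes that are constant on each sphere. The approximation by such surface densities goes back to Cioranescu and Murat \cite{CM}.

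\begin{lemma}\label{Lem dens}
For every $g\in H^{-1}(\Omega)$, the $H^{-1}(\Omega)$-distance from $g$ to $V^h$ tends to zero as $h\to0$.
\end{lemma}

\begin{proof}
We may assume that $g\in C_0^\infty(\Omega)$ and that the cubes cover its support up to a null set. Let $\varphi\in H^1_0(\Omega)$, and denote its mean values by subscripts. The trace and Poincar\'e inequalities give
\[
|\varphi_{\partial B}-\varphi_B|\le C\rho^{1-N/2}\|\nabla\varphi\|_{L^2(B)},\qquad
|\varphi_B-\varphi_Y|\le Ch\rho^{-N/2}\|\nabla\varphi\|_{L^2(Y)}.
\]
Hence $\|\varphi-\varphi_{\partial B}\|_{L^2(Y)}\le Ch^{1/2}\|\nabla\varphi\|_{L^2(Y)}$. Define $v\in V^h$ by $\int_{\partial B}v=\int_Yg$. Then
\[
|\langle g-v,\varphi\rangle|=\Big|\sum_Y\int_Yg\,(\varphi-\varphi_{\partial B})\,dx\Big|\le Ch^{1/2}\|g\|_2\|\nabla\varphi\|_2.\qedhere
\]
\end{proof}

The point of the next statement is that one period serves all of $\fM$, although the matrices and the solutions may oscillate or concentrate on much finer scales.

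\begin{proposition}\label{Prop unif}
For each $\e$ there is $h_0(\e)\in(0,\min\{\e,4^{-N}\})$, depending only on $\e,\Omega,\alpha,w,Z_\e$, with the following property. Let $h\le h_0(\e)$, $A\in\fM$ and $\|g\|_2\le1/\e$, and let $y$ be a solution for $(A,g)$ with $E(A,y)\le1/\e$. Then there is $v\in V^h$ such that the solution $z$ of \eqref{4.3} in $\Omega^h$ with $\ell=\chi_{\Omega^h}g+v$ satisfies
\begin{equation}\label{4.5}
\begin{gathered}
\|P^hz-y\|_2\le\e,\qquad E(\T A,z;\Omega^h)\le E(A,y)+\e,\\
\|v\|_\ast\le2\e E(A,y)^{1/2}+\e.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Fix $\e$ and suppose that the assertion fails for some $h_n\to0$ and $(A_n,g_n,y_n)$. Passing to a subsequence, we have
\[
A_n\Hto A,\quad g_n\wto g\text{ in }L^2(\Omega),\quad y_n\wto y\text{ in }H^1_0(\Omega),\quad E(A_n,y_n)\to E_\infty.
\]
Both $g_n$ and $\chi_{\Omega^{h_n}}g_n$ tend to $g$ strongly in $H^{-1}(\Omega)$. By Proposition~\ref{Prop clos}, $y$ is a solution for $(A,g)$ and $E(A,y)\le E_\infty$. Put
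\[
v=-\dv\big((\T A)\nabla y\big)-g=\dv\big(\chi_{Z_\e}(A-\alpha\Id)\nabla y\big).
\]
The first expression shows that $v\in H^{-1}(\Omega)$. The second, with \eqref{1.1} and \eqref{4.1}, gives $\|v\|_\ast\le2\e E_\infty^{1/2}$.

By Lemma~\ref{Lem dens} there are $v_n\in V^{h_n}$ with $v_n\to v$ in $H^{-1}(\Omega)$; in particular $\|v_n\|_\ast\to\|v\|_\ast$. Let $z_n$ solve \eqref{4.3} in $\Omega^{h_n}$ for $A_n$ and $\ell_n=\chi_{\Omega^{h_n}}g_n+v_n$. Their energies are bounded by \eqref{4.4}. Moreover, $\T A_n\Hto\T A$ and $\ell_n\to g+v$ in $H^{-1}(\Omega)$. By Proposition~\ref{Prop clos}, every weak cluster point of $P^{h_n}z_n$ is a solution for $(\T A,g+v)$. Since $\T A$ is bounded, $y$ is the only such solution. Thus $P^{h_n}z_n\wto y$ in $H^1_0(\Omega)$, and
\[
E(\T A_n,z_n;\Omega^{h_n})=\langle\ell_n,P^{h_n}z_n\rangle\to\langle g+v,y\rangle=E(\T A,y)\le E(A,y)\le E_\infty.
\]
So $v_n$ satisfies \eqref{4.5} for the data $(A_n,g_n,y_n)$ when $n$ is large, a contradiction.
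\end{proof}

\begin{definition}\label{Def perf}
An \emph{admissible perforation} is a family of domains $\Omega_\e$ and of spaces $V_\e$ of fictitious controls of one of the following two kinds.
\begin{enumerate}
\item[(a)] $\Omega_\e=\Omega^{h(\e)}$, $V_\e=V^{h(\e)}$ and $P_\e=P^{h(\e)}$, where $h(\e)\le h_0(\e)$.
\item[(b)] $Q_\e=Z_\e$ and $V_\e=H^{-1/2}(\Gamma_\e)$, provided that the sets $Z_\e$ are compact (possibly empty), the domains $\Omega_\e$ are Lipschitz, and \eqref{4.2} holds.
\end{enumerate}
\end{definition}

Perforations of kind (a) exist for every $w\in L^1(\Omega)$. In case (b) the holes cover the singularities, as in \cite{HKW}, and $\T A=A$ in $\Omega_\e$.

Fix $\sigma\in(0,2)$ and any $f_\e\in L^2(\Omega)$ with $\chi_{\Omega_\e}f_\e\to f$ in $H^{-1}(\Omega)$. Let $\Xi_\e$ be the set of triples $(A,v,y)\in\fA\times V_\e\times W_\e$ such that $y$ solves \eqref{4.3} with $\ell=\chi_{\Omega_\e}f_\e+v$. This is the weak form of
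\[
-\dv\big((\T A)\nabla y\big)=f_\e\ \text{ in }\Omega_\e,\qquad y=0\ \text{ on }\partial\Omega,\qquad\partial y/\partial\nu_{\T A}=v\ \text{ on }\Gamma_\e.
\]
The regularized OCP is to minimize over $\Xi_\e$ the functional
\begin{equation}\label{4.6}
I_\e(A,v,y)=\|y-y_d\|^2_{L^2(\Omega_\e)}+E(\T A,y;\Omega_\e)+\e^{-\sigma}\|v\|_\ast^2 .
\end{equation}

\begin{definition}
Triples $(A_\e,v_\e,y_\e)\in\Xi_\e$ \emph{converge} to $(A,y)\in\fM\times H^1_0(\Omega)$ if their energies $E(\T A_\e,y_\e;\Omega_\e)$ are bounded, $A_\e\Hto A$, $P_\e y_\e\wto y$ in $H^1_0(\Omega)$, and $\|v_\e\|_\ast\to0$.
\end{definition}

We can now state the main theorem. Variational convergence is understood as in \cite{KL,HKW}.

\begin{theorem}\label{Th main}
Let $\fA$ be any nonempty subset of $\fM(\alpha,w)$, let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$, and let the perforation be admissible. Then the extended problem \eqref{2.3} is the variational limit of the regularized problems, in the following sense.
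\begin{enumerate}
\item[(d)] If $(A_\e,v_\e,y_\e)\in\Xi_\e$ converge to $(A,y)$ along a subsequence, then $(A,y)\in\overline\Xi$ and $I(A,y)\le\liminf I_\e(A_\e,v_\e,y_\e)$ along it.
\item[(dd)] Every $(A,y)\in\overline\Xi$ is the limit of triples $(A_\e,v_\e,y_\e)\in\Xi_\e$ such that $\|v_\e\|_\ast=O(\e)$ and $I_\e(A_\e,v_\e,y_\e)\to I(A,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1. We prove (d). Since $|Z_\e|\to0$, we have $\T A_\e\Hto A$. We apply Proposition~\ref{Prop clos} to these matrices, the functions $P_\e y_\e$ and the sets $\Omega_\e$. It gives $(A,y)\in\overline\Xi$ and the lower bound for the energy. The tracking terms converge by Rellich's theorem.

Step~2. Let $(A,y)\in\overline\Xi$. We construct $v_\e\in V_\e$ and $\ell_\e\in W_\e^\ast$, with $\ell_\e\to f$ in $H^{-1}(\Omega)$, such that the solutions $z_\e$ of \eqref{4.3} for $A$ and $\ell=\ell_\e+v_\e$ satisfy
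\begin{equation}\label{4.7}
P_\e z_\e\to y\text{ in }L^2(\Omega),\quad\limsup_{\e\to0}E(\T A,z_\e;\Omega_\e)\le E(A,y),\quad\|v_\e\|_\ast=O(\e).
\end{equation}

In case (a), take a sequence in $L^2(\Omega)$ that converges to $f$ in $H^{-1}(\Omega)$. Running through it slowly enough, we obtain $g_\e\to f$ with $\|g_\e\|_2\le1/\e$ and $\|g_\e\|_{L^2(Q_\e)}\to0$. By Lemma~\ref{Lem solv} there are solutions $\tilde y_\e$ for $(A,g_\e)$ with $E(A,\tilde y_\e-y)\to0$. For small $\e$, Proposition~\ref{Prop unif} applies to $(A,g_\e,\tilde y_\e)$. It gives \eqref{4.7} with $\ell_\e=\chi_{\Omega_\e}g_\e$.

In case (b), write $f=-\dv F$ with $F\in L^2(\Omega)^N$, and put $z_\e=y|_{\Omega_\e}$,
\[
\langle\ell_\e,\varphi\rangle=\int_{\Omega_\e}F\cdot\nabla\varphi\,dx,\qquad
\langle v_\e,\varphi\rangle=\int_{\Omega_\e}(A\nabla y-F)\cdot\nabla\varphi\,dx.
\]
The functional $v_\e$ is bounded on $W_\e$ and vanishes on $H^1_0(\Omega_\e)$, so it belongs to $H^{-1/2}(\Gamma_\e)$. For $\varphi\in C_0^\infty(\Omega)$ the state equation gives
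\[
\langle v_\e,\varphi\rangle=-\int_{Q_\e}(A\nabla y-F)\cdot\nabla\varphi\,dx.
\]
By \eqref{1.1} and \eqref{4.1}, $\|v_\e\|_\ast\le\e\big(E(A,y)^{1/2}+\alpha^{-1/2}\|F\|_2\big)$. The functions $P_\e z_\e$ are bounded in $H^1_0(\Omega)$ and equal $y$ outside $Q_\e$. Thus \eqref{4.7} holds again.

In both cases we may now replace $\ell_\e$ by $\chi_{\Omega_\e}f_\e$. By \eqref{4.4} this changes $z_\e$ by a function whose energy tends to zero, so \eqref{4.7} is preserved.

Step~3. It remains to replace $A$ by controls from $\fA$. Take $B_n\in\fA$ with $B_n\Hto A$. Fix $\e$, and define $z_{\e,n}$ by $(B_n,v_\e,z_{\e,n})\in\Xi_\e$. These functions are bounded in $W_\e$. By (F2) with $\omega=\Omega_\e$ and uniqueness for \eqref{4.3}, we have $z_{\e,n}\wto z_\e$ in $W_\e$. Hence $P_\e z_{\e,n}\to P_\e z_\e$ in $L^2(\Omega)$, and the energies converge by the equality in \eqref{4.4}.

Choose $n=n(\e)\ge1/\e$ so that both errors are at most $\e$, and put $A_\e=B_{n(\e)}$ and $y_\e=z_{\e,n(\e)}$. These triples converge to $(A,y)$. Since $\sigma<2$, \eqref{4.7} gives $\limsup I_\e(A_\e,v_\e,y_\e)\le I(A,y)$. Together with (d), this proves (dd).
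\end{proof}

Without compactness the regularized problems need not have minimizers. We therefore call triples $(A_\e,v_\e,y_\e)\in\Xi_\e$ \emph{asymptotically optimal} if
\[
I_\e(A_\e,v_\e,y_\e)-\inf_{\Xi_\e}I_\e\to0.
\]

\begin{theorem}\label{Th min}
Under the assumptions of Theorem~\ref{Th main} the following hold.
\begin{enumerate}
\item[(i)] $\lim_{\e\to0}\inf_{\Xi_\e}I_\e=\min_{\overline\Xi}I$, and every optimal pair of \eqref{2.3} is the limit of asymptotically optimal triples.
\item[(ii)] Every asymptotically optimal sequence has a subsequence that converges to an optimal pair $(A^0,y^0)$ of \eqref{2.3}. Along it, the penalty term tends to zero and the energies tend to $E(A^0,y^0)$.
\item[(iii)] Let $\fA$ be compact for convergence in measure. Then $\overline\Xi=\Xi$, and the regularized problems have minimizers. Moreover, in \textup{(ii)} we have $A_\e\to A^0$ in measure and $\chi_{\Omega_\e}\nabla y_\e\to\nabla y^0$ strongly in $L^2(\Omega)^N$.
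\end{enumerate}
\end{theorem}

\begin{proof}
By (dd), $\limsup\inf_{\Xi_\e}I_\e\le\min_{\overline\Xi}I$. Asymptotically optimal triples therefore have bounded cost. By \eqref{4.2}, \eqref{4.6} and Proposition~\ref{Prop comp}, each of their subsequences has a convergent subsequence. By (d) its limit is optimal and the values converge. The tracking terms converge and the energy is lower semicontinuous, so the energies converge and the penalty vanishes in the limit. With (dd), this proves (i) and (ii).

In (iii), convergence in measure and $H$-convergence coincide on $\fA$, by compactness and Proposition~\ref{Prop comp}. Hence $\overline\fA=\fA$. For fixed $\e$, a minimizing sequence has a subsequence with $A_n\to A$ in measure and $y_n\wto y$ in $W_\e$. By \eqref{4.3}, $v_n$ then converges weakly in $W_\e^\ast$ to some $v\in V_\e$, and $(A,v,y)\in\Xi_\e$. Each term of \eqref{4.6} is lower semicontinuous, so this triple is a minimizer.

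Finally, let $S_\e$ and $S$ be the symmetric parts of $\T A_\e$ and $A^0$. The fields $\chi_{\Omega_\e}S_\e^{1/2}\nabla y_\e$ converge to $S^{1/2}\nabla y^0$ weakly in $L^2$ on every tame set. Their $L^2(\Omega)$-norms converge to that of the limit by (ii). Hence they converge strongly in $L^2(\Omega)^N$. It remains to multiply by the matrices $S_\e^{-1/2}$, which are uniformly bounded and converge in measure.
\end{proof}

\section{The Limit Problem as the Relaxation of the Original OCP}\label{Sec 5}

We now show that, for the natural classes of controls, the passage from $\Xi$ to $\overline\Xi$ does not lower the infimum.

\begin{definition}
A set $\fD\subset\fM$ is \emph{decomposable} if $\sum_k\chi_{U_k}B_k\in\fD$ for all $B_k\in\fD$ and every countable measurable partition $\{U_k\}$ of $\Omega$. The class $\fA$ has \emph{property} (D) if every sequence in $\fA$ has a subsequence $A_n$ for which there are a decomposable set $\fD\subset\fA$ and matrices $B_n\in\fD$ with $A_n-B_n\to0$ in measure.
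\end{definition}

Every class defined by a pointwise constraint $A(x)\in\mathcal K(x)$ is decomposable, and so has property (D). Every class that is compact in measure has it too, because singletons are decomposable. It also holds for the class given by \eqref{2.1} and only one of the constraints \eqref{2.2}. Indeed, the constrained part converges along a subsequence, and we obtain $B_n$ by replacing that part with its limit.

\begin{theorem}\label{Th relax}
Let $\fA\subset\fM(\alpha,w)$ be nonempty and have property \textup{(D)}. Then for every $(A,y)\in\overline\Xi$ there are $(A_j,y_j)\in\Xi$ such that
\[
A_j\Hto A,\qquad y_j\wto y\ \text{ in }H^1_0(\Omega),\qquad I(A_j,y_j)\to I(A,y).
\]
Consequently, for every admissible perforation,
\begin{equation}\label{5.1}
\lim_{\e\to0}\,\inf_{\Xi_\e}I_\e=\min_{\overline\Xi}I=\inf_\Xi I.
\end{equation}
\end{theorem}

\begin{proof}
By property (D) and Proposition~\ref{Prop comp}, there are a decomposable set $\fD\subset\fA$ and $B_n\in\fD$ with $B_n\Hto A$. Solving the state equation for $B_n$ need not lead to the prescribed solution $y$. Instead, we modify $y$ on one tame set at a time and use a different index $n$ on each set.

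Step~1. Let $U\subset\Omega$ be compact and tame, and let $\delta>0$. We claim that for every sufficiently large $n$ there are a Lipschitz function $\psi$ with compact support in $\Omega$ and a field $F\in L^2(\Omega)^N$ such that
\begin{gather}
\|\psi\|_\infty\le\delta,\qquad\int_{\Omega\setminus U}w|\nabla\psi|^2\,dx\le\delta^2,\label{5.2}\\
E(B_n,y+\psi;U)\le E(A,y;U)+\delta,\label{5.3}\\
\dv\big(\chi_U(B_n\nabla(y+\psi)-A\nabla y)\big)=\dv F,\qquad\|F\|_2\le\delta.\label{5.4}
\end{gather}

Let $u_n=y+\phi_n$ be the correctors of $y$ for $B_n^U$. Integrating the convergence of Lemma~\ref{Lem corr}(ii) over $U$ and over its complement, we get
\[
E(B_n,u_n;U)\to E(A,y;U),\qquad\int_{\Omega\setminus U}|\nabla u_n|^2\,dx\to\int_{\Omega\setminus U}|\nabla y|^2\,dx.
\]
Thus $\nabla\phi_n\to0$ strongly in $L^2(\Omega\setminus U)^N$. The equation for $u_n$ reads
\[
\dv\big(\chi_U(B_n\nabla u_n-A\nabla y)\big)=-\alpha\dv(\chi_{\Omega\setminus U}\nabla\phi_n).
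\]

For $\tau>0$ take $\psi_n$ from Lemma~\ref{Lem Lip}, and let $L=\sup_n\|\nabla\psi_n\|_\infty$. After that, choose an open set $O$ with $U\subset O\subset\Omega$ and
\[
(L+1)^2\int_{O\setminus U}w\,dx\le\delta^2.
\]
Let $\zeta\in C_0^\infty(O)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $U$, and put $\psi=\zeta\psi_n$. Since $\psi_n\to0$ uniformly, for large $n$ we have $|\nabla\psi|\le L+1$ and \eqref{5.2} holds. The equation in \eqref{5.4} holds with
\[
F=\chi_UB_n\nabla(\psi_n-\phi_n)-\alpha\chi_{\Omega\setminus U}\nabla\phi_n.
\]
On $U$ we have $|B_n|\le M$ with $M$ independent of $n$ and $\tau$. Hence
\[
\limsup_n\|F\|_2\le M\tau,\qquad\limsup_nE(B_n,y+\psi;U)^{1/2}\le E(A,y;U)^{1/2}+M^{1/2}\tau.
\]
A small enough $\tau$ gives \eqref{5.3} and \eqref{5.4}.

Step~2. By inner regularity, $\Omega$ is, up to a null set, a disjoint union of compact tame sets $U_k$, $k\ge1$. Fix $j\in\mathbb N$ and put $\eta=1/j$. Step~1, applied to $U_k$ with $\delta=2^{-k}\eta$, gives an index $n_k\ge j$, a function $\psi^k$ and a field $F^k$. Define
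\begin{gather*}
A_j=\sum_k\chi_{U_k}B_{n_k}\in\fD,\qquad G=\sum_k\chi_{U_k}\nabla(y+\psi^k),\\
r=\sum_k\chi_{\Omega\setminus U_k}\nabla\psi^k,\qquad F=\sum_kF^k.
\end{gather*}
By \eqref{5.2}--\eqref{5.4},
\[
\|\sqrt w\,r\|_2\le\eta,\qquad\int_\Omega A_jG\cdot G\,dx\le E(A,y)+\eta,\qquad\|F\|_2\le\eta.
\]
In particular $G\in L^2(\Omega)^N$, and $A_jG\in L^1(\Omega)^N$ by \eqref{0.2}.

The terms of the series $\sum_k\chi_{U_k}\nabla\psi^k=G-\nabla y$ have disjoint supports, so this series converges in $L^2$. The series for $r$ converges absolutely in $L^2$. Therefore $\tilde y=y+\sum_k\psi^k$ belongs to $H^1_0(\Omega)$, and
\[
\nabla\tilde y=G+r,\qquad\|\tilde y-y\|_\infty\le\eta,\qquad E(A_j,\tilde y)^{1/2}\le(E(A,y)+\eta)^{1/2}+\eta.
\]
We sum the equations \eqref{5.4} over $k$. The fields on the left have disjoint supports and add up to $A_jG-A\nabla y\in L^1(\Omega)^N$, so their series converges in $L^1$. We obtain
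\[
-\dv(A_j\nabla\tilde y)=f-\dv(F+A_jr).
\]

Step~3. By Lemma~\ref{Lem solv} there is $z\in H^1_0(\Omega)$ with
\[
\dv(A_j\nabla z)=\dv(F+A_jr),\qquad E(A_j,z)^{1/2}\le(1+\alpha^{-1/2})\eta.
\]
Put $y_j=\tilde y-z$. Then $(A_j,y_j)\in\Xi$. As $j\to\infty$, we have $y_j\to y$ in $L^2(\Omega)$ and $\limsup_jE(A_j,y_j)\le E(A,y)$. In particular $y_j\wto y$ in $H^1_0(\Omega)$.

On each $U_k$ the matrix $A_j$ equals $B_{n_k}$, and $n_k\to\infty$ as $j\to\infty$. By Proposition~\ref{Prop comp}, every $H$-cluster point of $A_j$ equals $A$ on every $U_k$. Hence $A_j\Hto A$. Inequality \eqref{3.1} now gives $E(A_j,y_j)\to E(A,y)$, so the costs converge. Finally, \eqref{5.1} follows from Theorem~\ref{Th min}(i) and the inclusion $\Xi\subset\overline\Xi$.
\end{proof}

\section{Examples and Discussion of the Assumptions}\label{Sec 6}

\subsection{An explicit limit problem}
Let $0\le a\in L^2(\Omega)$, $\alpha=1$ and $w=1+a^2$. The class
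\begin{equation}\label{6.1}
\fA=\{\Id+K\ :\ K^t=-K,\ |K|\le a\ \text{ a.e. in }\Omega\}\subset\fM(1,w)
\end{equation}
is decomposable. For $N=2$ it is the class \eqref{2.1} with $\alpha=\beta=1$. The proof below uses layered matrices, that is, shear flows, whose extremal role in enhanced diffusion is well known \cite{AM}.

\begin{proposition}\label{Prop expl}
For the class \eqref{6.1}, the pairs $(y,A\nabla y)$ with $(A,y)\in\overline\Xi$ are exactly the pairs $(y,q)\in H^1_0(\Omega)\times L^1(\Omega)^N$ such that
\begin{equation}\label{6.2}
-\dv q=f,\qquad\max\Big\{|\nabla y|^2,\frac{|q|^2}{1+a^2}\Big\}\le q\cdot\nabla y\in L^1(\Omega).
\end{equation}
The common value in \eqref{5.1} is the minimum of $\|y-y_d\|_2^2+\int_\Omega q\cdot\nabla y\,dx$ under the constraints \eqref{6.2}.
\end{proposition}

\begin{proof}
Conditions \eqref{6.2} are necessary because $\overline\fA\subset\fM(1,w)$.

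For the converse, let $J$ be a constant skew-symmetric matrix with $|J|\le1$, let $\nu$ be a unit vector, and let $|m|\le b$. Let $s$ be a periodic function with values $\pm b$ and mean $m$. By the classical formula for layers \cite{MT,Ta}, the matrices $\Id+s(n\,x\cdot\nu)J$ $H$-converge to
\begin{equation}\label{6.3}
\Id+mJ+(b^2-m^2)\,J\nu\otimes J\nu .
\end{equation}
Indeed, the periodic gradient $\xi+(s-m)(J\nu\cdot\xi)\nu$ has a flux with constant $\nu$-component, and the mean of this flux is the matrix \eqref{6.3} applied to $\xi$.

By patching and Lemma~\ref{Lem corr}(iii), the matrix \eqref{6.3} lies in $\overline\fA$ when $J,\nu,m,b$ are simple functions with $|m|\le b\le a$. Approximation almost everywhere extends this to measurable $J,\nu,m,b$.

Now let \eqref{6.2} hold, and put $e=\nabla y$. Where $e=0$ we have $q=0$, and we take $m=b=0$. Elsewhere, choose measurably a plane containing $e$ and $q$. Let $J$ act as the rotation by $\pi/2$ on this plane and as zero on its orthogonal complement. Then $q=\mu e+\kappa Je$, and \eqref{6.2} says that $\mu\ge1$ and $\mu^2+\kappa^2\le w\mu$. Put
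\[
m=\frac\kappa\mu,\qquad b^2=\mu-1+\frac{\kappa^2}\mu\le a^2,\qquad\nu=-\frac{Jq}{|q|}.
\]
Then $b^2-m^2=(\mu-1)(1+m^2)\ge0$, and $J\nu$ is the unit vector in the direction of $e+mJe$. Hence the matrix \eqref{6.3} maps $e$ to $\mu(e+mJe)=q$.
\end{proof}

\begin{example}\label{Ex non}
In Theorem~\ref{Th main} one cannot replace $\overline\Xi$ by $\Xi$. Consider \eqref{6.1} with $a>0$ and $f\ne0$. Let $H_w\subset H^1_0(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in the norm $\|\sqrt w\,\nabla\varphi\|_2$, and let $y_d\in H_w$ be the Riesz representative of $f$. If $(y,q)$ satisfies \eqref{6.2}, then $q/\sqrt w\in L^2$, so $y_d$ is an admissible test function. This gives
\[
\|\sqrt w\,\nabla y_d\|_2^2=\int_\Omega q\cdot\nabla y_d\,dx\le\|\sqrt w\,\nabla y_d\|_2\Big(\int_\Omega q\cdot\nabla y\,dx\Big)^{1/2}.
\]
Hence the minimum equals $\|\sqrt w\,\nabla y_d\|_2^2$, and it is attained at $(y_d,w\nabla y_d)$. Every optimal pair $(A,y)$ of \eqref{2.3} has $y=y_d$ and
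\[
A\nabla y_d\cdot\nabla y_d=(1+a^2)|\nabla y_d|^2\quad\text{a.e. in }\Omega.
\]
Thus $A\notin\fA$, and by \eqref{5.1} problem \eqref{0.1} has no solution. In particular, take $y_d\in C_0^\infty(\Omega)$, a weight $w\in L^2(\Omega)$ that is unbounded on $\{\nabla y_d\ne0\}$, and $f=-\dv(w\nabla y_d)$. Then every optimal control of \eqref{2.3} has an unbounded symmetric part.
\end{example}

\subsection{The norm of the fictitious control and property (D)}

\begin{example}\label{Ex Zh}
Zhikov \cite{Zh} (see also \cite{Su}) showed that in the unit ball of $\R^3$ there are a skew-symmetric $K\in L^2$ and a nonzero $u\in H^1_0(\Omega)$ with $\dv((\Id+K)\nabla u)=0$. Take $f=f_\e=0$ and $y_d=u$. Let $\fA$ consist of the matrices $\Id+K'$ with $K'$ bounded, skew-symmetric and $|k'_{ij}|\le|k_{ij}|$.

All states in $\Xi$ vanish, so $\inf_\Xi I=\|u\|_2^2$. On the other hand, $(\Id+K,tu)\in\overline\Xi$, and for small $t>0$
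\[
I(\Id+K,tu)=(1-t)^2\|u\|_2^2+t^2\|\nabla u\|_2^2<\|u\|_2^2.
\]
Thus property (D) cannot be omitted from Theorem~\ref{Th relax}, even for a convex class that is stable under finite patching.

Every optimal state $y^0$ of \eqref{2.3} is nonzero here. It violates the energy equality, since $E(A^0,y^0)>0=\langle f,y^0\rangle$, and it is attained by Theorem~\ref{Th min}. By \eqref{4.4}, it cannot be attained with fictitious controls that tend to zero in $H^{-1}(\Omega)$.
\end{example}

\begin{example}
In Proposition~\ref{Prop clos}, weak convergence of the residuals to zero is not enough, even for bounded matrices. Let $N=2$, let $J$ be the rotation by $\pi/2$, and let $0\ne y\in C_0^\infty(\Omega)$. Put $(b_1,b_2)=2J\nabla y$ and
\[
A_n=\Id+(\cos nx_1+\cos nx_2)J,\qquad y_n=y+\tfrac1n(b_1\sin nx_1+b_2\sin nx_2).
\]
Then $y_n\wto y$ in $H^1_0(\Omega)$ and $A_n\nabla y_n\wto\nabla y+J^2\nabla y=0$ in $L^2$. So $\dv(A_n\nabla y_n)\to0$ in every space into which $H^{-1}(\Omega)$ embeds compactly. However, $y$ does not solve the homogeneous equation for any $H$-cluster point of $A_n$, because these matrices are bounded and coercive.
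\end{example}

\subsection{Comparison with matrices of the $\mathfrak F$-type}
In \cite{HKW} the holes are the closures $Q_\e$ of the sets $\{\max_{i,j}|a^\ast_{ij}|\ge1/\e\}$. The $\mathfrak F$-type condition requires, along a sequence $\e_j\downarrow0$, that the holes stay away from $\partial\Omega$ and have Lipschitz boundaries of measure $o(\e)$. By the isoperimetric inequality, this gives $|Q_\e|=o(\e)$. The condition also requires that
\begin{equation}\label{6.4}
\Big|\int_{Q_\e}K\nabla u\cdot\nabla\varphi\,dx\Big|\le c(K,u)\sqrt{|Q_\e|/\e}\;\|\nabla\varphi\|_{L^2(Q_\e)}
\end{equation}
for all smooth $\varphi$, all skew-symmetric $K$ with $|k_{ij}|\le|a^\ast_{ij}|$, and all $u\in H^1_0(\Omega)$ with $\dv(K\nabla u)\in H^{-1}(\Omega)$.

\begin{proposition}
Every matrix of the $\mathfrak F$-type is essentially bounded.
\end{proposition}

\begin{proof}
If $K$ is bounded, then \eqref{6.4} holds for all $u\in H^1_0(\Omega)$. By the Banach--Steinhaus theorem, the norms of these bilinear forms on $H^1_0(\Omega)\times H^1_0(\Omega)$ are $O(\sqrt{|Q_\e|/\e})$, and so tend to zero.

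Suppose that $a^\ast_{12}$, say, is unbounded. The disjoint sets
\[
G_j=\{1/\e_j\le|a_{12}^\ast|<1/\e_{j+1}\}\subset Q_{\e_j}
\]
then have positive measure for infinitely many $j$ with $\e_j\le1$; we consider only these $j$. Fix smooth $\varphi,u$ supported in the unit ball with $d=\partial_1\varphi\,\partial_2u-\partial_2\varphi\,\partial_1u\not\equiv0$. Rescale them to a small ball around a density point of $G_j$, keeping their Dirichlet norms. We get $\varphi_j,u_j,d_j$ with $\|d_j\|_1=\|d\|_1$ and $\int_{\Omega\setminus G_j}|d_j|\,dx\le\|d\|_1/4$.

Let $k_{12}=-k_{21}=\sum_j\chi_{G_j}\operatorname{sign}d_j$, and let the other entries of $K$ vanish. This matrix is bounded and dominated by $A^\ast$. Yet
\[
\int_{Q_{\e_j}}K\nabla u_j\cdot\nabla\varphi_j\,dx=\int_{Q_{\e_j}}k_{12}\,d_j\,dx\ge\tfrac12\|d\|_1,
\]
which is a contradiction.
\end{proof}

\begin{remark}
For a bounded representative of $A^\ast$ the holes of \cite{HKW} are empty when $\e$ is small. The main theorem of \cite{HKW} is therefore the case of Theorems~\ref{Th main} and~\ref{Th min} in which $Q_\e=\emptyset$ and $\fA$ is given by \eqref{2.1}--\eqref{2.2}.

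Here we keep the constraint $A^{skew}\in\mathcal Q$ in the regularized problems, as the proofs in \cite{HKW} require. The formula for the regularized class in the arXiv version of that paper omits it. Our theorems cover that reading too, but the limit may then be different. For instance, let $N=2$, $\alpha=\beta=1$, $A^\ast=J$ and $\mathcal Q=\{0\}$, with $f$ and $y_d$ as in Example~\ref{Ex non} for $a=1$. The value is at least $\|f\|^2_{H^{-1}(\Omega)}$ with the constraint, and it equals $\frac12\|f\|^2_{H^{-1}(\Omega)}$ without it.
\end{remark}

\end{document}
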